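# Contextual Linear Bandits without Seeing the Actions: Optimal Regret via Winning Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for contextual linear bandits with large action spaces query a linear optimization oracle and regress on the actions it returns. We ask whether the learner needs to see those actions. In our model it makes one oracle call per round and observes two numbers: the reward, and the optimal value of its own query (the *winning score*) with noise of level $\tau\ge0$. It never sees an action, an action set or a context distribution.

We give an efficient algorithm with regret $\tilde O((d^{3/2}+\tau d^2)\sqrt T)$ for $T\ge d^4$. It uses $O(d\log T)$ batches and allows adaptively chosen action sets. For such sets we prove that both terms are optimal up to logarithmic factors. The first term is unavoidable even for a learner that makes polynomially many calls per round and sees every returned vector.

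## 1 Introduction

A contextual linear bandit presents a set of actions $\mathcal A_t\subseteq\mathbb R^d$ in each of $T$ rounds, and the mean reward of an action is an unknown linear function of it. When the sets are too large to scan, the learner reaches them through an oracle that maximizes a given linear function. Hanna, Yang and Fragouli [11] showed that for i.i.d. sets this access suffices for $\tilde O(d^{3/2}\sqrt T)$ regret in $O(\log\log T)$ batches.

Their contextual algorithm *acts* only by choosing a vector $\theta$ and letting the oracle play the maximizer. It *reads* the oracle's answers only to estimate the mean maximizer $g(\theta)$, which serves as the regressor. This suggests a question: *can the learner do as well if the oracle reports the maximum and withholds the maximizer?*

**Score Feedback.** Consider a client who tunes the query vector of a retrieval service. The service displays its best item and reports the similarity score, but keeps its embeddings private. Given $d+1$ exact scores for one set, the client could recover the action by finite differences. Here each set is queried once and may be unrelated to the next, so the regressors of least squares are unavailable.

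**Our Contributions.** We determine the minimax regret of this problem for adaptively chosen sets. For score noise $\tau$ and $d^4\le T\le e^{cd}$, it is
$$\tilde\Theta\big(\min\{T,\ (d^{3/2}+\tau d^2)\sqrt T\}\big).\tag{1}$$

- The upper bound (Theorem 1) is attained by an algorithm we call ScoreBatch. It matches the regret of [11] without seeing any action and without the i.i.d. assumption. A score rounded to $\frac12\log_2d+O(1)$ bits suffices for this rate.
- The term $d^{3/2}\sqrt T$ is necessary even with polynomially many calls to the current set and full view of the answers (Theorem 2). In the worst case, one accurate score is worth as much as all of these vectors.
- The term $\tau d^2\sqrt T$ is also necessary (Theorem 3). Score noise is therefore free up to level $d^{-1/2}$, while constant noise costs a factor $\sqrt d$.

The algorithm replaces the least squares matrix by the Hessian of a smoothed support function. Homogeneity of the support function then yields normal equations whose two sides can be estimated from one score and one reward.

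**Related Work.** With full view of the sets and unlimited computation, the regret is $\tilde O(d\sqrt T)$ [1]. Oracle-based methods for adaptive sets attain $\tilde O(d^{3/2}\sqrt T)$ [2, 4, 19], and all of them read the played action. The extra $\sqrt d$ is known to be inherent in the posterior inflation of linear Thompson sampling [7].

**Limited access to contexts.** If the context distribution is known, contexts need not be observed [9, 10]. If it is unknown, the scheme of [9] sends about $5d$ bits per context. Partially observed actions are studied in [6]. We know of no earlier regret guarantee from winning scores alone.

**Techniques that we build on.** The view of the played action as the gradient of a support function appears in [2], and Hessians of its Gaussian smoothing appear in [3]. From the convex bandit method of Lattimore and György [13] we take the one-point Hessian estimator, its accumulation into a precision matrix, the stability of smoothed Hessians, and the stopping-time analysis. Their learner minimizes the function that it observes. Ours does not, so it needs a different estimating equation and a different regret inequality.

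Hiding a spike beside a ball is a classical oracle construction [5], and Jin [12] plants good actions along the posterior error. Theorem 2 combines these two ideas. The instance in Theorem 3 is related to bandit phase retrieval [14].

## 2 Model and Notation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|a\|_{W}=\sqrt{a^\top Wa}$, and $\mathcal B_\rho$ for the centered ball of radius $\rho$. The letters $C,c$ denote positive universal constants that may change between occurrences. Throughout, $T\ge d\ge2$.

**Contextual Linear Bandits.** An unknown $\theta_\star\in\mathcal B_1$ is fixed. In round $t$ the environment chooses a nonempty compact set $\mathcal A_t\subseteq\mathcal B_1$. As in [1, 12], this choice may depend on $\theta_\star$ and on all earlier rounds, including their rewards. It may not depend on the learner's fresh randomness. An action $a_t\in\mathcal A_t$ is played, and the regret is
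$$R_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{a\in\mathcal A_t}\langle a-a_t,\theta_\star\rangle\in[0,2].$$
We write $\mathbb E_t$ for expectation given the earlier rounds and $\mathcal A_t$.

**Definition 1.** (Score feedback) In round $t$ the learner submits a unit vector $\theta_t$. The oracle plays $a_t\in\arg\max_{a\in\mathcal A_t}\langle a,\theta_t\rangle$, with ties broken by the environment. The learner observes only
$$s_t=\langle a_t,\theta_t\rangle+\tau\zeta_t,\qquad r_t=\langle a_t,\theta_\star\rangle+\nu_t .$$

**Assumption 1.** *(Noise.) The level $\tau\ge0$ is known. Given everything up to and including the choice of $a_t$, each of $\zeta_t,\nu_t$ has mean zero and is $1$-sub-Gaussian.*

**Batched Setting.** Within a batch, the queries are drawn from one fixed distribution. Scores may be used to decide when the batch ends, while its rewards affect only later batches. Unlike in [11], the batch ends are not fixed in advance. This relaxation is needed: for adversarial sets, a fixed grid requires order $\sqrt T$ batches to reach $\sqrt T$ regret [8].

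**Goal.** We seek the optimal regret under score feedback, and an efficient algorithm that attains it with few batches.

## 3 Efficient Algorithm with Score Feedback

### 3.1 Main Result

**Theorem 1.** *Let $\delta\in(0,1)$ and $L=8\log(2dT/\delta)$. With probability at least $1-\delta$, Algorithm 1 uses at most $CdL$ batches and*
$$R_T\le CL^6(d^{3/2}+\tau d^2)\sqrt T+CL^{10}d^{7/2}.$$
*It uses one oracle call and $O(d^2)$ operations per round, one eigendecomposition per batch, and $O(d^2)$ memory.*

Up to logarithms, the last term is dominated when $T\ge d^4$. The number of batches is within logarithmic factors of the number of policy switches needed even with visible adversarial sets [16].

Unbiased random rounding of a score in $[-1,1]$ to $m+1$ equally spaced values satisfies Assumption 1 with $\tau=1/m$. Taking $m=\lceil\sqrt d\rceil$ gives the bit count stated in Section 1.

---
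**Algorithm 1 [ScoreBatch]**

1. Set $\alpha=1/(5\sqrt L)$ and $1/\eta=C_0\big(L^5(1+\tau\sqrt d)\sqrt{dT}+L^9d^{5/2}\big)$, where $C_0$ is a large universal constant. Initialize $P=\alpha^2I$ and $q=0$.
2. Start a batch: set $W=P$, $\hat\theta=P^{-1}q$ and $\kappa=0$.
3. While $\kappa<1$, play a round as follows.
   - Independently draw $z\sim N(0,I)$ and $\omega$ with density $e^{-|\omega|}/2$.
   - Set $\chi=\mathbf 1(|\omega|<L)$, $\ \lambda=1+\operatorname{sign}(\omega)\min\{|\omega|,L\}/(2L)$ and $x=\lambda\hat\theta+W^{-1/2}z$.
   - Submit $x/\|x\|$, observe $(s,r)$, and set $y=\|x\|s$.
   - Set $\hat H=\chi y\,W^{1/2}(zz^\top-I)W^{1/2}$ and $\hat b=\big(\chi r-2L\operatorname{sign}(\omega)y\big)W^{1/2}z$.
   - Add $\eta\hat H$ to $P$, add $\eta(\hat b+\hat H\hat\theta)$ to $q$, and add $\eta\chi y(\|z\|^2-d)$ to $\kappa$.
4. Return to step 2. Stop after $T$ rounds in total.

If $P$ is not positive definite in step 2, submit a fixed vector in all remaining rounds.

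---

### 3.2 ScoreBatch (Algorithm 1) Description

**Intuition.** Fix a round and let $h(x)=\max_{a\in\mathcal A_t}\langle a,x\rangle$. Then $y$ is a noisy value of $h$, and the reward is a noisy derivative of $h$ in the unknown direction $\theta_\star$. The algorithm finds the direction that makes these two observations consistent. Define
$$F(\mu)=\mathbb E_z\,h(\mu+W^{-1/2}z),\qquad H=\mathbb E_\omega\big[\chi\nabla^2F(\lambda\hat\theta)\big]\succeq0,\qquad \ell=\operatorname{tr}(W^{-1}H).$$

**Lemma 1.** *$\mathbb E_t\hat H=H$ and $\mathbb E_t\hat b=H(\theta_\star-\hat\theta)$.*

**Steps.** By Lemma 1, $P\theta=q$ is a noisy regularized system of normal equations for $\theta_\star$. Each batch solves this system and explores around the solution with covariance $P^{-1}$. The counter $\kappa$ estimates $\eta\sum\ell$ over the batch.

**The random scale.** Rewards alone give an unbiased estimate of $H\theta_\star$. Using it directly would leave the error $(\hat H-H)\theta_\star$, which grows with $\|\theta_\star\|_W$ as exploration narrows. Randomizing $\lambda$ lets the term with $\operatorname{sign}(\omega)$ estimate $H\hat\theta$ at only logarithmic cost. The error in $\hat H$ then multiplies only the short vector $\theta_\star-\hat\theta$.

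### 3.3 Proof Outline for Theorem 1

Call a round **valid** if $W\succeq\alpha^2I/2$ and $\|\hat\theta-\theta_\star\|_W\le3\alpha$. In a valid round, the regret is controlled by the curvature that the algorithm measures.

**Lemma 2.** *In a valid round, $\mathbb E_t\Delta_t\le4\ell+34e^{-L}$.*

Each batch therefore costs $O(1/\eta)$ regret. It also multiplies the determinant of the accumulated Hessian by a constant, so there are $O(dL)$ batches. The step size $\eta$ is small enough to keep all rounds valid with high probability. The lemmas are proved in App. A and the theorem in App. B.

## 4 Lower Bounds

Both lower bounds use independent standard Gaussian noise. The first applies to learners far stronger than those of Definition 1.

**Theorem 2.** *Suppose that in round $t$ the learner may repeatedly call the oracle of $\mathcal A_t$, sees the returned vectors, and plays one of them. If it makes at most $Q\ge T$ calls in total and $d\ge400\log(100Q)$, then on some instance*
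$$\mathbb E R_T\ge\tfrac1{20}\min\big\{T,\ d^{3/2}\sqrt{T/\log(100Q)}\big\}.$$

**Theorem 3.** *Let $\tau>0$ and $d\ge C\log T$. Every learner with score feedback has, on some instance,*
$$\mathbb ER_T\ge c\min\big\{T,\ \tau d^2\sqrt T/\log^2T\big\}.$$
*For a fixed action set, the same holds with the bound $c\min\{T,\tau d^{3/2}\sqrt T/\log^{3/2}T\}$.*

Theorems 1–3, with $\delta=1/T$, give (1).

The set used in Theorem 3 is a disc orthogonal to $\theta_\star$ together with one rewarding spike. Until the spike wins a query, rewards are pure noise, and scores depend on $\theta_\star$ only through the tilt of the disc. Against a fixed disc, a learner could amplify a weak correlation by querying repeatedly near one direction.

Our environment prevents this by projecting heavily queried directions out of both the disc and the spike. We show that the posterior then remains symmetric and strongly log-concave, so no query becomes correlated enough to find the spike. The proofs are in App. C and App. D.

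## 5 Conclusion

One winning score per round can replace the features of a contextual linear bandit, and (1) gives the resulting regret for adaptive action sets. Our matching lower bounds rely on this adaptivity. We have not determined the optimal regret or number of batches for i.i.d. sets, nor whether the additive term $d^{7/2}$ can be removed.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] M. Abeille, A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.

[3] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.

[4] S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

[5] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.

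[6] G. Dasarathy, V. Gattani, L. Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971.

[7] N. Hamidi, M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

[8] Y. Han et al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.

[9] O. Hanna, L. Yang, C. Fragouli. Learning in distributed contextual linear bandits without sharing the context. arXiv:2206.04180.

[10] O. Hanna, L. Yang, C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. COLT, 2023.

[11] O. Hanna, L. Yang, C. Fragouli. Efficient batched algorithm for contextual linear bandits with large action space via soft elimination. NeurIPS, 2023.

[12] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

[13] T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.

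[14] T. Lattimore, B. Hao. Bandit phase retrieval. NeurIPS, 2021.

[15] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[16] Y. Ruan, J. Yang, Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.

[17] J. Tropp. Freedman's inequality for matrix martingales. Electronic Communications in Probability, 2011.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] Y. Zhu, D. Foster, J. Langford, P. Mineiro. Contextual bandits with large action spaces: Made practical. ICML, 2022.

## A Proofs of Lemmas 1 and 2: one round

We use standard facts about nets and about sub-Gaussian and sub-exponential variables [18].

The function $h$ is convex, $1$-Lipschitz and positively homogeneous. At almost every $x$ it is differentiable, and then $\nabla h(x)$ is the unique maximizer. Hence $a_t=\nabla h(x)$ almost surely, and $y=h(x)+\tau\|x\|\zeta_t$.

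With $h$ and $\nabla h$ evaluated at $\mu+W^{-1/2}z$, Gaussian integration by parts gives
$$\nabla F(\mu)=\mathbb E\nabla h=W^{1/2}\mathbb E[hz],\tag{2}$$
$$\nabla^2F(\mu)=W^{1/2}\mathbb E[z\nabla h^\top]=W^{1/2}\mathbb E[h(zz^\top-I)]W^{1/2}.\tag{3}$$
Since $\|\nabla h\|\le1$, (3) implies
$$0\le u^\top\nabla^2F(\mu)u\le\|u\|_W\|u\|,\qquad \operatorname{tr}(W^{-1}\nabla^2F(\mu))\le\sqrt{\operatorname{tr}W^{-1}}.\tag{4}$$
Averaging Euler's identity $h(x)=\langle\nabla h(x),x\rangle$ gives
$$F(\mu)=\langle\nabla F(\mu),\mu\rangle+\operatorname{tr}(W^{-1}\nabla^2F(\mu)).\tag{5}$$

*Proof of Lemma 1.* Condition on $\omega$. The first claim follows from (3). Equations (2) and (3) also give
$$\mathbb E_t[rW^{1/2}z\mid\omega]=\nabla^2F(\lambda\hat\theta)\theta_\star,\qquad \mathbb E_t[yW^{1/2}z\mid\omega]=\nabla F(\lambda\hat\theta).$$
We have $d\lambda/d\omega=\chi/(2L)$ almost everywhere. Integration by parts against $e^{-|\omega|}/2$ therefore yields
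$$\mathbb E\big[2L\operatorname{sign}(\omega)\nabla F(\lambda\hat\theta)\big]=\mathbb E\big[\chi\nabla^2F(\lambda\hat\theta)\hat\theta\big]=H\hat\theta.$$
Thus $\mathbb E_t\hat b=H\theta_\star-H\hat\theta$. ∎

*Proof of Lemma 2.* Validity gives $\|\hat\theta-\theta_\star\|\le3\sqrt2$. Fix $\omega$, so that $\lambda\in[1/2,3/2]$ is fixed, and put
$$\mu=\lambda\hat\theta,\qquad u=\lambda(\theta_\star-\hat\theta),\qquad J=\operatorname{tr}(W^{-1}\nabla^2F(\mu)).$$
Then $\|u\|_W^2\le1/L$ and $\|u\|\le7$. Let $\psi(p)=u^\top\nabla^2F(\mu+pu)u$, which lies in $[0,7]$ by (4).

Jensen's inequality gives $h\le F$. Using homogeneity and then (5),
$$\begin{aligned}\lambda\,\mathbb E_t[\Delta_t\mid\omega]&=h(\mu+u)-\langle\nabla F(\mu),\mu+u\rangle\\&\le F(\mu+u)-F(\mu)-\langle\nabla F(\mu),u\rangle+J=\int_0^1(1-p)\psi(p)\,dp+J.\end{aligned}$$

By convexity, the distributional derivative $\partial_u^2h$ is a nonnegative measure $M$. If $\varphi$ is the density of $N(0,W^{-1})$, then
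$$\psi(p)\,e^{p^2\|u\|_W^2/2}=\int e^{p\langle Wu,x-\mu\rangle}\varphi(x-\mu)\,M(dx).$$
Apply Hölder's inequality to this integral between $0$ and $Lp$. For $p\in[0,1]$ it gives
$$\psi(p)\le e^{1/2}\psi(0)^{1-1/L}\psi(Lp)^{1/L}\le e^{3/2}\psi(0)^{1-1/L}(7e^{-L})^{1/L}\le e^{3/2}\big(\psi(0)+7e^{-L}\big).$$
Also $\psi(0)\le\|u\|_W^2J\le J/L$. Hence $\mathbb E_t[\Delta_t\mid\omega]\le4J+32e^{-L}$.

Use this bound when $\chi=1$. When $\chi=0$, which has probability $e^{-L}$, use $\Delta_t\le2$. Since $\mathbb E[\chi J]=\ell$, the lemma follows. ∎

## B Proof of Theorem 1: regret analysis

Write $\|X\|_{(p)}=(\mathbb E_t|X|^p)^{1/p}$. Until Step 4, the constants $C$ do not depend on $C_0$. The first lemma shows that, although $\|x\|$ can exceed $\sqrt d$, the value $h(x)$ is typically large only when $\ell$ is.

**Lemma 3.** *In a valid round, $\ell\le5\sqrt{2dL}$ and $\|y\|_{(2L)}\le CL^{3/2}(1+\ell+\tau\sqrt d)$.*

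*Proof.* We have $\|W^{-1/2}\|\le5\sqrt{2L}$ and $\|\hat\theta\|\le6$. The first claim follows from (4).

By (5), $|\mathbb E[\chi F(\lambda\hat\theta)]|\le\ell+9$. Moreover $\mathbb E\chi\ge1/2$, and $F(\lambda\hat\theta)$ varies by at most $6$ over the range of $\lambda$. Thus $|F(\lambda\hat\theta)|\le2\ell+24$ for every such $\lambda$.

Given $\lambda$, the variable $h(x)$ has mean $F(\lambda\hat\theta)$ and is $5\sqrt{2L}$-Lipschitz in $z$. Gaussian concentration gives $\|h(x)\|_{(2L)}\le2\ell+CL$. Finally, the $(2L)$-norm of $\|x\|$ is at most $CL\sqrt d$, and that of $\zeta_t$ given $x$ is at most $C\sqrt L$. ∎

**Lemma 4.** *Let $X_t,Y_t,Z_t$ be adapted, with $|X_t|\le Y_t(1+Z_t^2)$ and $Z_t$ conditionally standard normal. Suppose $\|Y_t\|_{(L)}\le B_t$ for predictable $B_t$, and that $B_t\le B$ and $\sum_{t\le T}B_t^2\le V$ surely. For any $\iota\ge1$, with probability at least $1-2e^{-\iota}$,*
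$$\max_{n\le T}\Big|\sum_{t\le n}\big(X_t\mathbf 1(Y_t\le eB_t)-\mathbb E_tX_t\big)\Big|\le C(\sqrt{V\iota}+B\iota).$$

*Proof.* The truncated variables have conditional sub-exponential norm at most $CB_t$. The maximal Bernstein inequality for martingales gives the bound when they are centered at their own conditional means.

By Markov's inequality, $Y_t>eB_t$ has conditional probability at most $e^{-L}$. Also $\mathbb E_tX_t^2\le CB_t^2$, because $L\ge4$. By Cauchy–Schwarz, truncation changes the means by at most $Ce^{-L/2}\sum_tB_t\le C\sqrt V$ in total. ∎

We now prove the theorem. Let $P_n,q_n$ be the values of $P,q$ after round $n$. For other quantities, a subscript $t$ denotes the value used in round $t$. Put
$$\bar P_n=\alpha^2I+\eta\sum_{t\le n}H_t,\qquad \xi_t=\hat b_t-\hat H_t(\theta_\star-\hat\theta_t),\qquad\hat\ell_t=\operatorname{tr}(W_t^{-1}\hat H_t).$$
The counter $\kappa$ increases by $\eta\hat\ell_t$ in round $t$. By Lemma 1, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\hat\ell_t=\ell_t$. Call $n$ **good** if
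$$\tfrac12\bar P_n\preceq P_n\preceq\tfrac32\bar P_n,\qquad\Big\|\eta\sum_{t\le n}\xi_t\Big\|_{\bar P_n^{-1}}\le\alpha,\qquad\eta\Big|\sum_{t\le n}(\hat\ell_t-\ell_t)\Big|\le\tfrac14 .$$
Time $0$ is good. Let $N$ be the first time that is not good, or $T$ if there is none. The event $\{t\le N\}$ is determined before round $t$.

**Step 1: all rounds $t\le N$ are valid.** The batch containing $t$ starts just after a good time $n<t$. Hence $\alpha^2I/2\preceq W_t=P_n\preceq\frac32\bar P_{t-1}$. The updates give
$$q_n-P_n\theta_\star=-\alpha^2\theta_\star+\eta\sum_{j\le n}\xi_j.$$
Therefore $\|\hat\theta_t-\theta_\star\|_{W_t}=\|q_n-P_n\theta_\star\|_{P_n^{-1}}\le\sqrt2(\alpha+\alpha)\le3\alpha$.

**Step 2: counting batches.** By (4), $\|H_t\|\le(\frac32\|\bar P_{t-1}\|)^{1/2}$. So $\|\bar P_t\|^{1/2}$ grows by at most $\eta\le1$ per round, and
$$\alpha^2I\preceq\bar P_n\preceq4T^2I\qquad(n\le N).\tag{6}$$

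Suppose a batch occupies rounds $n+1,\dots,n'$ with $n'<N$. Its counter reached $1$, and both $n$ and $n'$ are good. Hence
$$\tfrac12\le\eta\sum_{t=n+1}^{n'}\ell_t=\operatorname{tr}\big(P_n^{-1}(\bar P_{n'}-\bar P_n)\big)\le2\operatorname{tr}\big(\bar P_n^{-1}(\bar P_{n'}-\bar P_n)\big).$$
It follows that $\det\bar P_{n'}\ge\frac54\det\bar P_n$. By (6), at most $CdL$ batches meet $\{1,\dots,N\}$.

Take any such batch, and let $n'$ be its last round not exceeding $N$. After round $n'-1$, which is good, its counter was below $1$. The sum of $\eta\ell_t$ over the batch up to $n'$ is thus at most $\frac32+\eta\ell_{n'}\le2$, by Lemma 3. Consequently, surely,
$$\sum_{t\le N}\ell_t\le CdL/\eta.\tag{7}$$

**Step 3: $N$ is good with high probability.** For $t\le N$ let $w_t=W_t^{1/2}(\theta_\star-\hat\theta_t)$, which has norm at most $1$, and set
$$Y_t=2|r_t|+2|y_t|\Big(2L+1+|\langle z_t,w_t\rangle|+d^{-1/2}\big|\|z_t\|^2-d\big|\Big).$$
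Lemma 3 and Cauchy–Schwarz give $\|Y_t\|_{(L)}\le B_t:=CL^{5/2}(1+\ell_t+\tau\sqrt d)$. For $t>N$, set $X_t=Y_t=B_t=0$. By Lemma 3 and (7), the hypotheses on $B_t$ in Lemma 4 hold with
$$B=CL^3(1+\tau)\sqrt d,\qquad V=CL^5\big(T(1+\tau^2d)+(dL)^{3/2}/\eta\big).$$

Fix a unit vector $u$ and let $Z_t=\langle W_t^{1/2}u,z_t\rangle/\|u\|_{W_t}$. Expanding the definitions and using $W_t\preceq\frac32\bar P_{t-1}$ shows that each of
$$\frac{u^\top\hat H_tu}{\|u\|^2_{\bar P_{t-1}}},\qquad\frac{\langle u,\xi_t\rangle}{\|u\|_{\bar P_{t-1}}},\qquad\frac{\hat\ell_t}{\sqrt d}$$
is at most $Y_t(1+Z_t^2)$ in absolute value.

Take an $\alpha/(16T)$-net of the unit sphere with at most $e^{dL}$ points. Apply Lemma 4 to the first two sequences at every net point with $\iota=2dL$, and to the third with $\iota=L$. The variable $Y_t$ does not depend on $u$, and no truncation occurs except with probability $Te^{-L}$.

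Thus, with probability at least $1-(T+6)e^{-L}$, all centered partial sums of the first two sequences and of $\hat\ell_t$ are bounded by
$$\Gamma:=C(\sqrt{VdL}+BdL)\le C\Big(L^3(1+\tau\sqrt d)\sqrt{dT}+L^{15/4}d^{5/4}\eta^{-1/2}+L^4(1+\tau)d^{3/2}\Big).$$
The choice of $\eta$ and $T\ge d$ give $\eta\Gamma\sqrt L\le C/\sqrt{C_0}$. Fix $C_0$ so large that $4\eta\Gamma\le\alpha$.

The weights $\|u\|_{\bar P_{t-1}}$ are nondecreasing in $t$. Summation by parts therefore gives, at every net point,
$$|u^\top(P_N-\bar P_N)u|\le2\eta\Gamma\|u\|_{\bar P_N}^2,\qquad\Big|\Big\langle u,\eta\sum_{t\le N}\xi_t\Big\rangle\Big|\le2\eta\Gamma\|u\|_{\bar P_N}.$$
By (6), the map $u\mapsto\bar P_N^{1/2}u/\|u\|_{\bar P_N}$ is a $(4T/\alpha)$-Lipschitz bijection of the sphere, so it sends our net to a $1/4$-net. Both inequalities thus extend to all $u$ at the cost of a factor $2$. Since $4\eta\Gamma\le\alpha\le1/4$, time $N$ is good. This forces $N=T$.

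**Step 4: regret.** By Azuma's inequality, $R_T\le\sum_t\mathbb E_t\Delta_t+C\sqrt{TL}$ except with probability $e^{-L}$. When $N=T$, Lemma 2 and (7) bound the right side by $CdL/\eta$, which is the claimed regret. Step 2 bounds the number of batches. The total failure probability is at most $(T+7)e^{-L}\le\delta$. The computational claims are immediate from Algorithm 1. ∎

## C Proof of Theorem 2: many oracle calls

Let $\Lambda=\log(100Q)$, $\epsilon=\min\{1,d^{3/2}/\sqrt{\Lambda T}\}$ and $\rho=\epsilon\sqrt{\Lambda/d}$. Then $\rho\le\epsilon/20$ and $T\rho^2\le d^2$. Draw $\vartheta\sim N(0,I/(4d))$ and define
$$\Sigma_t=\Big(4dI+\sum_{j<t}a_ja_j^\top\Big)^{-1},\qquad\mu_t=\Sigma_t\sum_{j<t}r_ja_j .$$
If $\|\vartheta\|\le1$, the instance has $\theta_\star=\vartheta$ and
$$\mathcal A_t=\mathcal B_\rho\cup\{\epsilon(\vartheta-\mu_t)\},$$
with the spike omitted when $\|\vartheta-\mu_t\|>1$. If $\|\vartheta\|>1$, use any instance.

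Couple this with a reference process that has the same $\vartheta$, noise and learner randomness, but uses $\mathcal A_t=\mathcal B_\rho$ and mean rewards $\langle a_t,\vartheta\rangle$. In the reference process the posterior throughout round $t$ is $N(\mu_t,\Sigma_t)$, with $\Sigma_t\preceq I/(4d)$. Each unit query $\theta$ therefore satisfies $\epsilon\langle\vartheta-\mu_t,\theta\rangle\ge\rho$ with probability at most $e^{-2\Lambda}$.

Let $\mathcal G_t$ be the reference event that no query ever satisfies this inequality and that $\|\vartheta\|,\|\vartheta-\mu_t\|\le1$. By the chi-square tail bound, its complement has probability at most $Qe^{-2\Lambda}+2e^{-d/2}\le1/20$. On $\mathcal G_t$ the two processes agree, and the spike is available in round $t$.

In the reference process put $S_t=\langle\vartheta-\mu_t,\vartheta\rangle$. Then
$$\mathbb ES_t=\mathbb E\operatorname{tr}\Sigma_t\ge\frac{d^2}{4d^2+T\rho^2}\ge\frac15,\qquad\mathbb ES_t^2\le\sqrt{\mathbb E\|\vartheta-\mu_t\|^4\,\mathbb E\|\vartheta\|^4}\le\frac3{16}.$$
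Regret is nonnegative, so
$$\mathbb E\Delta_t\ge\epsilon\,\mathbb E[S_t\mathbf 1(\mathcal G_t)]-\rho\ge\epsilon\big(\tfrac15-\sqrt{3/320}\big)-\rho\ge\epsilon/20.$$
Sum over $t$ and fix a value of $\vartheta$ that attains at least the average. ∎

## D Proof of Theorem 3: noisy scores

We use two published inequalities.

**(F1)** [17] Let $A_t$ be predictable symmetric $n\times n$ matrices with $\|\sum_tA_t^2\|\le\sigma^2$ surely, and let $\zeta_t$ be conditionally standard normal. Then $\mathbb P(\max_m\|\sum_{t\le m}\zeta_tA_t\|\ge a)\le2ne^{-a^2/(2\sigma^2)}$. This is the master tail bound of [17], applied with $\mathbb Ee^{\zeta A}=e^{A^2/2}$.

**(F2)** [15] Let $X$ have density proportional to $e^{-U}$ on a convex body on which $\nabla^2U\succeq mI$. Then $\mathbb P(|\langle u,X-\mathbb EX\rangle|>a)\le2e^{-ma^2/2}$ whenever $\|u\|\le1$.

Let $\Lambda=8\log(10T)$ and $\gamma=\sqrt{\Lambda/d}$. The assumption on $d$ ensures $\gamma\le1/16$. For a small universal $c_1>0$, set
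$$\rho=\min\Big\{5\gamma,\ c_1\tau\sqrt{d^3/(T\Lambda^3)}\Big\},\qquad\beta=\rho/\tau,\qquad\epsilon=\frac\rho{5\gamma}=\min\Big\{1,\frac{c_1\tau d^2}{5\Lambda^2\sqrt T}\Big\}.$$

**The instance.** Let $G_t=\sum_{j\le t}u_ju_j^\top$, where the vectors $u_j$ are defined recursively. Let $\Pi_t$ project onto the eigenspaces of $G_{t-1}$ with eigenvalue at most $2T/d$. Put $m_t=\|\Pi_t\theta_t\|$ and $u_t=\Pi_t\theta_t/m_t$, with $u_t=0$ if $m_t=0$. Then
$$\operatorname{rank}\Pi_t\ge d/2,\qquad\Pi_{t+1}\preceq\Pi_t,\qquad\|G_T\|\le3T/d.\tag{8}$$
The rank bound follows from $\operatorname{tr}G_{t-1}\le T$. Adding $u_tu_t^\top$ leaves the eigenvectors and eigenvalues in $\ker\Pi_t$ unchanged, which gives the second claim. It raises the other eigenvalues to at most $2T/d+1$, which gives the third.

Draw $v\sim N(0,I/d)$. If $\|v\|\le2$, the instance has $\theta_\star=v/2$ and
$$\mathcal A_t=\{a\in\mathcal B_\rho:\ \Pi_ta=a,\ \langle a,v\rangle=0\}\ \cup\ \{\epsilon\,\Pi_tv/\|\Pi_tv\|\}.$$
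The spike is omitted if $\Pi_tv=0$, and the oracle plays $0$ if $m_t=0$. If $\|v\|>2$, use any instance.

**The reference process.** Fix a smooth nonincreasing function $k:[0,4]\to(0,16]$ with $k(p)=1/p$ for $p\ge1/8$. On $D_t=\{v'\in\mathcal B_2:|\langle u_t,v'\rangle|\le2\gamma\}$ define
$$f_t(v')=\Phi\big(\langle u_t,v'\rangle,\|\Pi_tv'\|^2\big),\qquad\Phi(a,p)=1-\sqrt{1-a^2k(p)},$$
and set $f_t=0$ elsewhere. The reference process gives the learner
$$s_t=\rho m_t(1-f_t(v))+\tau\zeta_t,\qquad r_t=\nu_t.$$
Probabilities below refer to this process. Define the symmetric convex bodies
$$K_t=\{v'\in\mathcal B_2:\ |\langle u_j,v'\rangle|\le\gamma\ \text{ for all } j\le t\}.$$
Given the learner's randomness and its observations before round $t$, the posterior density of $v$ is proportional to $e^{-U_t}$, where
$$U_t(v')=\frac d2\|v'\|^2+\frac1{2\tau^2}\sum_{j<t}\big(s_j-\rho m_j(1-f_j(v'))\big)^2 .$$

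**Lemma 5.** *With probability at least $9/10$, $\nabla^2U_t\succeq\frac d2I$ on $K_{t-1}$ for every $t\le T$.*

*Proof.* Write $\Phi=a^2k/(1+\sqrt{1-a^2k})$. For $|a|\le1/8$ this shows that
$$|\Phi|,\ |\Phi_p|,\ |\Phi_{pp}|,\ |\Phi_{aa}-k(p)|\le Ca^2,\qquad|\Phi_{ap}|\le C|a|.$$
In particular, $|f_j|\le C\gamma^2$ everywhere. For $v'\in D_j$ and a unit vector $w$, the chain rule gives
$$w^\top\nabla^2f_j(v')w=k(\|\Pi_jv'\|^2)\langle u_j,w\rangle^2+E_j(v',w),\qquad|E_j|\le C\big(\gamma|\langle u_j,w\rangle|+\gamma^2\big).\tag{9}$$
The remainder $E_j$ is $C$-Lipschitz on this domain. By (8), $\sum_j\langle u_j,w\rangle^2\le3T\gamma^2$. Summing over those $j$ with $v'\in D_j$, we get
$$\sum_jE_j^2\le CT\gamma^4,\qquad\sum_j|w^\top\nabla^2f_j(v')w|\le CT\gamma^2 .$$

The $j$th residual in $U_t$, divided by $\tau$, equals $\zeta_j+\beta m_j(f_j(v')-f_j(v))$. Differentiate $U_t$ twice and drop the positive semidefinite terms $\beta^2m_j^2\nabla f_j\nabla f_j^\top$. For $v'\in K_{t-1}$ this gives
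$$w^\top\nabla^2U_t(v')w\ge d-C\beta^2T\gamma^4-\beta\Big|\sum_{j<t}\zeta_jm_j\,w^\top\nabla^2f_j(v')w\Big|.\tag{10}$$
We bound the contributions of the two parts of (9) to the last sum, uniformly in $t,v',w$.

*Main part.* By (F1) and (8), all partial sums of $\zeta_jm_ju_ju_j^\top$ have norm at most $\sqrt{6T\Lambda/d}$, except with probability $2de^{-\Lambda}$. The projections are nested, so for every $v'$ the weights $k(\|\Pi_jv'\|^2)\in(0,16]$ are nondecreasing in $j$. Summation by parts bounds this contribution by $32\sqrt{6T\Lambda/d}$.

*Remainder.* Take $1/T$-nets of $\mathcal B_2$ and of the unit sphere, with at most $e^{d\Lambda}$ pairs in total. For each pair, apply (F1) with $n=1$ to the coefficients $m_jE_j(v',w)\mathbf 1(v'\in D_j)$. Except with probability $2e^{-d\Lambda}$, all the resulting partial sums are at most
$$C\gamma^2\sqrt{Td\Lambda}=C\sqrt{T\Lambda^3/d}.$$
If $v'\in K_{t-1}$, its nearest net point lies in $D_j$ for all $j<t$, because $1/T\le\gamma$. Passing to the nets changes the sum by at most $(C/T)\sum_j|\zeta_j|$. By Markov's inequality, this is at most a universal constant except with probability $1/20$.

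Since $T\ge d$, the right side of (10) is therefore at least
$$d-C\beta^2T\Lambda^2/d^2-C\beta\sqrt{T\Lambda^3/d}\ \ge\ d(1-Cc_1^2-Cc_1).$$
This is at least $d/2$ for small $c_1$. ∎

**Lemma 6.** *With probability at least $3/5$, both $v\in K_T$ and $\|\Pi_Tv\|^2\ge1/8$.*

*Proof.* Let $\mathcal C_t$ be the event that $\nabla^2U_t\succeq\frac d2I$ on $K_{t-1}$. This event and $u_t$ are determined by the learner's randomness and earlier observations. Condition on these, and also on $v\in K_{t-1}$. The resulting law of $v$ is symmetric because $U_t$ is even, so it has mean zero. By (F2),
$$\mathbb P\big(\mathcal C_t,\ v\in K_{t-1}\setminus K_t\big)\le2e^{-d\gamma^2/4}=2e^{-\Lambda/4}.$$
With Lemma 5 and $\mathbb P(\|v\|>2)\le e^{-d/2}$, this gives
$$\mathbb P(v\notin K_T)\le e^{-d/2}+\tfrac1{10}+2Te^{-\Lambda/4}\le\tfrac3{10}.$$

Let $\mathbb P_0$ be the joint law of $v$ and the interaction when every $f_t$ is replaced by zero. The chain rule gives
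$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\frac{\beta^2}2\sum_t\mathbb E[m_t^2f_t(v)^2]\le C\beta^2T\gamma^4\le Cc_1^2d.\tag{11}$$
Under $\mathbb P_0$, the projection $\Pi_T$ is independent of $v$ and has rank at least $d/2$. The chi-square lower tail gives $\mathbb P_0(\|\Pi_Tv\|^2<1/8)\le e^{-d/8}$. By data processing,
$$\mathbb P(\|\Pi_Tv\|^2<1/8)\le\frac{Cc_1^2d+\log2}{d/8}\le\frac1{10}.\qquad∎$$

**Completing the proof.** Couple the true and reference processes through $v$, the noise and the learner's randomness, and work on the event of Lemma 6. By (8), $\|\Pi_tv\|^2\ge1/8$ for all $t$. If the processes agree before round $t$, the best score on the disc is
$$\rho m_t\sqrt{1-\langle u_t,v\rangle^2/\|\Pi_tv\|^2}=\rho m_t(1-f_t(v))\ge0.9\rho m_t .$$
The spike scores at most $\sqrt8\,\gamma\epsilon m_t\le0.6\rho m_t$. The oracle therefore plays a point of the disc, whose mean reward is zero, and the processes agree in round $t$ too.

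In every round the spike has mean reward $\epsilon\|\Pi_tv\|/2\ge\epsilon/6$. Hence $\mathbb ER_T\ge\epsilon T/10$ on average over $v$, which proves the first claim.

For a fixed action set, take $\Pi_t=I$ for all $t$, with $\rho=\min\{5\gamma,\ c_1\tau d/(\Lambda\sqrt T)\}$, $\beta=\rho/\tau$ and $\epsilon=\rho/(5\gamma)$. The divergence in (11) is now at most $Cc_1^2\le1/50$. Under $\mathbb P_0$ the queries are independent of $v$, so the event of Lemma 6 has probability at least $9/10$. By Pinsker's inequality, its probability under $\mathbb P$ is at least $4/5$. The same coupling gives $\mathbb ER_T\ge\epsilon T/10$, which is the second claim. ∎
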